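# Distributed Policy Gradient for Linear Quadratic Control of Periodic Networks: Scalability Is Equivalent to Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the distributed policy gradient method of Yan and Shen keeps a stability margin as the network grows, when its step size and ranges are held fixed. For periodic networks, it does so for every plant if and only if the random walk on the network is recurrent. Cycles and planar grids are therefore safe. On every transient network, including the cubic lattice, the method destabilizes some open-loop stable plant, however long the communication range $\kappa$. For identical scalar agents the critical lattice dimension is four instead of two. Up to that dimension, the cost of limited communication is exponentially small in $\kappa$. Above it, this cost can be $\Theta(\kappa^{-2})$ even with arbitrarily small steps. On locally tree-like networks, the failure persists for arbitrarily large control ranges once the coupling exceeds an explicit threshold.

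## I. INTRODUCTION

Local learning rules are attractive in networked control because one design should serve a hundred agents or a million. For the linear quadratic regulator (LQR), Yan and Shen [1] proposed such a rule. Each agent feeds back the states within $r$ hops and updates its gain from truncated $Q$ functions gathered within $\kappa$ hops.

Their stability argument rests on the fact that the LQR cost diverges at the boundary of the stabilizing set [2], [3]. For $n$ agents, however, a bound on the cost per agent only gives a stability margin of order $1/n$, because one slow mode contributes little to an average. This matters because [1] interprets its bounds as describing agents in an unbounded network. We therefore ask: *on which networks does the stability guarantee survive as $n\to\infty$?*

Our contributions are the following.

- *A characterization of scalability.* On recurrent periodic networks, the method has a size-independent margin for every plant, every control range and every uniformly stabilizing periodic initial gain. No decay property is assumed along the iterates. On every transient periodic network this fails, for every control range (Theorem 1).
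- *A second critical dimension.* For identical scalar agents on $\mathbb Z^d$, the method always scales if and only if $d\le4$. For $d\ge5$ we give a plant on which small steps lead to a margin $\Theta(\kappa^2/n)$ and an excess cost $\Theta(\kappa^{-2})$ (Theorem 2).
- *A failure that longer control ranges do not remove.* For adjacency dynamics on regular graphs of large girth, we find the exact coupling above which the gain learned on the tree becomes destabilizing (Theorem 3).

**Notation.** $\|\cdot\|$ is the operator norm and $\rho(\cdot)$ is the spectral radius. $\mathcal M^k$ is the set of block matrices with $[M]_{ij}=0$ whenever $\mathrm{dist}(i,j)>k$. The map $\mathcal P_k$ sets those blocks to zero, and $\mathcal P_\infty$ is the identity. Constants $c>0$ and $\lambda\in(0,1)$ may change from line to line. They never depend on the network size, the step size or $\kappa$.

## II. RELATED WORK

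### A. Learning-based Control

Policy gradient converges globally for centralized LQR [2], and its projected version approaches stationarity [3]. Both proofs use coercivity in a fixed dimension. Recent work examines the loss of this barrier under rank-deficient excitation [4] and in general-sum games [5].

Truncated critics come from networked reinforcement learning [6]. They were adapted to LQR in [1], under a decay assumption on all iterates, and in [7], which leaves convergence and stability open.

### B. Local Feedback in Large Networks

Under subexponential growth, near-optimal local controllers exist with size-independent bounds [8], [9]. They are derived from the centralized solution rather than learned.

For consensus and formation problems, Fourier analysis [10] shows how variances and margins scale with the lattice dimension [11], [12]. In particular, Bamieh et al. [11] show that the consensus variance per site stays bounded exactly when $d\ge3$. The same integral underlies our Lemma 3.

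### C. Comparison with Prior Work

In [11], [12], the slow mode is imposed by relative measurements, and higher dimension helps. Here the slow mode is created by learning, and higher dimension hurts. Unlike in [4], [5], all states are excited and all agents share one objective. Unlike [1], we obtain constants independent of $n$ and show when no such constants exist.

The mechanism of Theorem 2(b) is analogous to condensation in the spherical model [13]. That of Theorem 3 is the classical divergence of polynomial approximants outside a Bernstein ellipse [14].

## III. PRELIMINARIES AND BACKGROUND

### A. Problem Formulation

As in [1], the dynamics and local costs are
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad c_i=\|[H_xx+H_uu]_i\|^2,$$
with $A,H_x\in\mathcal M^1$, $B,H_u\in\mathcal M^0$ and $H_x^\top H_u=0$. We assume that $c_i$ dominates a positive multiple of $\|x_i\|^2+\|u_i\|^2$. Put $Q=H_x^\top H_x$ and $R=H_u^\top H_u$. By "$Q=R=I$" we mean $c_i=\|x_i\|^2+\|u_i\|^2$.

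The policy is $u\sim\mathcal N(-Kx,\sigma_0^2I)$ with $K\in\mathcal M^r$. The combined covariance $\Psi$ of process and exploration noise is block diagonal and positive definite. We write
$$X_K=A-BK,\qquad \Xi_K=\sum_{s\ge0}X_K^s\Psi (X_K^s)^\top .$$

**Definition 1.** A *periodic graph* is an infinite, connected, locally finite graph $\mathcal G$ with a residually finite group of automorphisms that acts freely on the nodes and has finitely many orbits. A plant on $\mathcal G$ is *periodic* if it is invariant under a finite-index subgroup $\Lambda$. Its *networks* are the quotients $\mathcal G/N$ by finite-index normal subgroups $N$ of $\Lambda$.

Let $\ell$ be the least distance by which a nontrivial element of $N$ moves a node. A network is *large* if $\ell$ is large, and residual finiteness provides arbitrarily large networks. Examples are cycles and tori of side $\ell$, and Cayley graphs of girth $\ell$.

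Let $\mathcal K$ be the finite-dimensional space of $\Lambda$-invariant gains in $\mathcal M^r$. It also parametrizes the invariant gains on every large network. A subscript $N$ or $\infty$ indicates whether a quantity is computed on $\mathcal G/N$ or on $\mathcal G$.

Let $\mathcal S\subset\mathcal K$ consist of the gains for which some bound $\|X_K^s\|\le c\lambda^s$ holds on $\mathcal G$ and on all networks simultaneously. The supremum of these operator norms is submultiplicative. Hence $\mathcal S$ is open and the constants are locally uniform.

### B. Critical Concepts in LQR and Random Walks

For an invariant matrix $M$, let $\tau(M)$ be the average of $\operatorname{tr}[M]_{ii}$ over one node from each orbit. This is a trace, and $\|M\|_\tau^2=\tau(M^\top M)$ satisfies
$$\|\mathcal P_\kappa M\|_\tau\le\|M\|_\tau\le c\|M\|,\qquad \|M_1MM_2\|_\tau\le\|M_1\|\,\|M\|_\tau\|M_2\|. \tag{1}$$
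Up to an additive constant, the cost per agent is $C(K)=\tau((Q+K^\top RK)\Xi_K)$. Gradients on $\mathcal K$ refer to $\|\cdot\|_\tau$.

A graph is *recurrent* if its simple random walk returns almost surely, and *transient* otherwise. We use the following theorem.

**Fact 1** (Varopoulos; see [15, Ch. VI], [16]). *If $\mathcal G$ is recurrent, then $\Lambda$ has a finite-index subgroup isomorphic to $\mathbb Z$ or $\mathbb Z^2$. If $\mathcal G$ is transient, the simple random walk on any Cayley graph of $\Lambda$ has return probabilities $O(t^{-3/2})$.*

## IV. MAIN RESULTS

We first put the localized gradient in closed form. We then state the characterization, prove its two directions, and quantify the loss for scalar agents.

### A. Localized Gradient Approximation

The critic $\hat Q^j$ of [1] averages the local $Q$ function over the variables more than $\kappa$ hops from $j$. We allow any averaging law that has finite second moments and does not depend on the retained variables. Setting the distant variables to zero, as in [7], is one example. The update direction is
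$$\hat h_i(K)=\mathbb E\sum_{j:\,\mathrm{dist}(i,j)\le\kappa}\hat Q^j\,\nabla_{K_i}\log\pi_{K_i},$$
with the expectation taken in steady state. We absorb the factor $1/n$ of [1] into the step size.

**Lemma 1.** *Let $F_0=H_x$ and $G_0=H_u$. For $t\ge1$ let $[F_t\;\,G_t]=(H_x-H_uK)X_K^{t-1}[A\;\,B]$. With $\hat F_t=\mathcal P_\kappa F_t$ and $\hat G_t=\mathcal P_\kappa G_t$,*
$$\hat h(K)=2\mathcal P_r(\hat E\,\Xi_K),\qquad \hat E=\sum_{t\ge0}\hat G_t^\top(\hat G_tK-\hat F_t). \tag{2}$$

*Proof.* Up to a constant, the local $Q$ function is $\sum_t\|[F_tx+G_tu]_j\|^2$. Truncation replaces $F_t,G_t$ by $\hat F_t,\hat G_t$ and adds an affine function. Gaussian integration by parts turns the score into $-\mathbb E[\nabla_{u_i}\hat Q^j\,x^\top]$, restricted to $r$ hops. The affine part drops out because $\mathbb Ex=0$, and the rest gives (2). ∎

For $\kappa=\infty$, (2) is the exact projected gradient. On $\mathcal G$ we take (2) as the definition of $\hat h_\infty$.

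**Lemma 2.** *Let $K$ range over a bounded subset of $\mathcal K$ on which $\|X_K^s\|\le c_0\lambda_0^s$ holds on $\mathcal G$, with $\lambda_0<1$. Then*
$$\|\hat h_\infty(K)-\nabla C_\infty(K)\|_\tau\le c\lambda^\kappa .$$
*If the same bound holds on $\mathcal G/N$, then $\|\hat h_N(K)-\hat h_\infty(K)\|_\tau\le c\lambda^\ell$ for every $\kappa$. Moreover, $C_\infty$ and $\hat h_\infty$ are real analytic on $\mathcal S$.*

*Proof.* The inner product of (2) with a unit vector $\Delta\in\mathcal K$ is
$$2\sum_{t,s\ge0}\tau\big(\Delta^\top\hat G_t^\top(\hat G_tK-\hat F_t)X_K^s\Psi(X_K^s)^\top\big).$$
By (1), each term is at most $c\lambda_0^{2t+2s}$ in absolute value. The matrices $F_t,G_t$ have range $O(t+1)$, so truncation only changes terms with $t+1\ge\kappa/c$. Each term is determined by balls of radius $O(t+s+1)$, so passing to $\mathcal G/N$ only changes terms with $t+s+1\ge\ell/c$. This proves both bounds.

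This series and the series for $C_\infty$ have polynomial terms and converge uniformly on small complex neighborhoods. This gives analyticity. ∎

### B. Distributed Policy Gradient

> **Algorithm 1** [1]. Given $\eta$, $\kappa$ and $K(0)$, every agent $i$ repeats
> $$K_i(t+1)=K_i(t)-\eta\,\hat h_i(K(t)).$$

If $K(0)\in\mathcal K$, then all iterates lie in $\mathcal K$ by symmetry.

**Definition 2.** Fix a periodic plant, a range $r$ and $K(0)\in\mathcal S$. Algorithm 1 is *scalable* if there are $\kappa_0,\ell_0,\eta_0,c>0$ and $\lambda<1$ such that
$$\|X_{K(t)}^s\|\le c\lambda^s\qquad\text{for all }s,t\ge0,$$
whenever $\kappa\ge\kappa_0$, $\ell\ge\ell_0$ and $0<\eta\le\eta_0$.

**Theorem 1.** *Let $\mathcal G$ be a periodic graph and let $r\ge0$.*

*(a) If $\mathcal G$ is recurrent, Algorithm 1 is scalable for every periodic plant and every $K(0)\in\mathcal S$. In the parameter range of Definition 2,*
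$$\frac1T\sum_{t<T}\|\nabla C_N(K(t))\|_\tau^2\le\frac c{\eta T}+c\lambda^{\min(\kappa,\ell)}. \tag{3}$$

*(b) If $\mathcal G$ is transient, there are $\eta_0>0$ and a periodic plant with $Q=R=\Psi=I$ and $K(0)=0\in\mathcal S$ such that the following hold for every $\kappa\in\{r+1,\dots,\infty\}$.*

- *(F1) For all but countably many $\eta\in(0,\eta_0)$, Algorithm 1 reaches a gain with $\rho(X_K)>1$ within $c/\eta$ steps on every sufficiently large network.*
- *(F2) For each $\delta>0$, on every sufficiently large network, every $\eta\in(0,\eta_0)$ leads to a gain with $\rho(X_K)>1-\delta$.*

Thus a fixed step destabilizes large transient networks. By (F2), letting the step shrink with $n$ does not restore a margin.

The proof has four steps.

1. On a recurrent graph, $C_\infty$ is coercive.
2. One of its sublevel sets therefore traps the iterates on all large networks.
3. If the update drifts toward the stability boundary at a speed bounded above and below, it crosses that boundary.
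4. Every transient graph carries a plant with such a drift.

### C. Stability and Descent Guarantee on Recurrent Networks

**Lemma 3.** *If $\mathcal G$ is recurrent, the sublevel sets of $C_\infty$ in $\mathcal S$ are compact.*

*Proof.* Take $\Lambda'\cong\mathbb Z^d$ with $d\le2$ from Fact 1. The Fourier transform turns an invariant finite-range matrix $M$ into a matrix trigonometric polynomial $M(\theta)$. Its norm on $\mathcal G$ is $\max_\theta\|M(\theta)\|$. Its norm on $\mathcal G/N$ is no larger, as one sees by lifting to $\mathcal G/(N\cap\Lambda')$. Hence
$$\mathcal S=\{K:\max_\theta\rho(X_K(\theta))<1\}.$$
Since $Q,R,\Psi$ are uniformly positive definite,
$$c\,C_\infty(K)\ge\|K\|_\tau^2+\int\frac{d\theta}{1-\rho(X_K(\theta))^2}. \tag{4}$$
Sublevel sets are therefore bounded.

Let $K$ be a limit point of a sublevel set. Then $\rho(X_K(\theta))\le1$ everywhere, and the integral in (4) is finite by Fatou's lemma. Suppose that $X_K(\theta_0)$ has an eigenvalue of modulus one. For $\theta$ near $\theta_0$, let $m(\theta)$ be the mean of the eigenvalues into which it splits.

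The Riesz projection is smooth in $\theta$, so $m$ is smooth even when the individual eigenvalues are not. The function $1-|m|^2$ is nonnegative and vanishes at $\theta_0$. Thus
$$1-\rho(X_K(\theta))^2\le1-|m(\theta)|^2\le c|\theta-\theta_0|^2 .$$
For $d\le2$ this makes the integral diverge, a contradiction. So $K\in\mathcal S$, and $K$ lies in the sublevel set by continuity. ∎

*Proof of Theorem 1(a).* By Lemma 3 and Sard's theorem, the critical values of $C_\infty$ form a closed null set. Choose an interval $[b,b+\epsilon]$ that avoids them, with $b>C_\infty(K(0))$. The set $\mathcal C=\{C_\infty\le b+\epsilon\}$ is compact, and $\|\nabla C_\infty\|_\tau\ge g>0$ on its part where $C_\infty\ge b$.

By Lemma 2, the error $e=\hat h_N-\nabla C_\infty$ satisfies $\|e\|_\tau\le c\lambda^{\min(\kappa,\ell)}\le g$ on $\mathcal C$, once $\kappa$ and $\ell$ are large. For small $\eta_0$, a step from $\mathcal C$ stays in a fixed compact neighborhood of $\mathcal C$ in $\mathcal S$. The descent lemma then gives
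$$C_\infty(K^+)\le C_\infty(K)-\tfrac\eta2\|\nabla C_\infty(K)\|_\tau^2+\tfrac\eta2\|e\|_\tau^2. \tag{5}$$

Above level $b$ the cost does not increase. Below level $b$ it increases by at most $\eta_0g^2/2$, which we make smaller than $\epsilon$. So the iterates stay in the compact set $\mathcal C\subset\mathcal S$, which proves scalability. Summing (5) and applying Lemma 2 with $\kappa=\infty$ gives (3). ∎

### D. Loss of Stability on Transient Networks

**Lemma 4.** *Suppose that, on $\mathcal G$ and on all large networks under consideration, Algorithm 1 preserves a line $K_k=K(0)+kK'$ and acts on it by $k^+=k+\eta\phi(k)$. Assume the following.*

- *For $0\le k<1$, we have $K_k\in\mathcal S$ and $0<c_1\le\phi_\infty(k)\le c_2$.*
- *On those networks, $\rho(X_{K_k})$ is a continuous function of $k$ that does not depend on the network and exceeds one on $(1,2)$.*

*Then (F1) and (F2) hold with $\eta_0=1/(2c_2)$.*

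*Proof.* Fix $\delta'>0$. By Lemma 2, $c_1/2\le\phi_N\le2c_2$ on $[0,1-\delta']$ for large $\ell$. Some iterate therefore lies in $(1-\delta',2)$, which gives (F2).

For (F1), let $k_t(\eta)$ be the iterates on $\mathcal G$. The function $k_t$ is analytic on the open set
$$U_t=\{\eta\in(0,\eta_0):k_1,\dots,k_{t-1}<1\}.$$
Consider a component of $U_t$ with left endpoint $\eta_*$. If $\eta_*=0$, then $k_t\to0$ there. Otherwise, let $s<t$ be the first index with $k_s(\eta_*)\ge1$. Then $k_t\ge k_s+c_1\eta>1$ near $\eta_*$. In both cases $k_t\not\equiv1$ on the component, so $k_t=1$ for only countably many $\eta$.

For every other $\eta$, the iterates on $\mathcal G$ jump from $[0,1)$ into $(1,2)$ within $1+1/(c_1\eta)$ steps. By Lemma 2, these finitely many iterates are the limits of those on $\mathcal G/N$ as $\ell\to\infty$. ∎

**Lemma 5.** *If $\mathcal G$ is transient, some periodic plant with $Q=R=\Psi=I$ and $K(0)=0$ satisfies the hypotheses of Lemma 4 for all $\kappa\ge r+1$, with $c_1,c_2$ independent of $\kappa$.*

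*Proof.* See Appendix A. ∎

Lemmas 4 and 5 prove Theorem 1(b).

**Remark 1.** Let $p_t$ denote the return probabilities. For a diffusive mode at the stability boundary, the cost behaves like $\sum_tp_{2t}$ and its gradient like $\sum_ttp_{2t}$. On $\mathbb Z^d$ these sums are finite for $d\ge3$ and $d\ge5$, respectively. In dimensions three and four, a finite cost thus still exerts an infinite restoring force. Appendix A removes this force by making an eigenvalue cross the unit circle tangentially.

### E. Convergence and Degradation for Scalar Agents

Now let $\mathcal G=\Lambda=\mathbb Z^d$, with scalar states and inputs and $B\ne0$. Let $W$ be the transition matrix of the simple random walk.

**Theorem 2.** *(a) If $d\le4$, Algorithm 1 is scalable for every such plant, every $r$ and every $K(0)\in\mathcal S$. The cost $C_\infty$ has a unique minimizer $K^\star$ in $\mathcal S$, and*
$$\|K(t)-K^\star\|_\tau\le c\,e^{-\eta t/c}+c\lambda^{\min(\kappa,\ell)}.$$

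*(b) Let $d\ge5$ and fix a sufficiently small $\varepsilon>0$. On tori of even side $\ell$, with $n=\ell^d$, take*
$$A=(1+\varepsilon)W,\quad B=\varepsilon I,\quad Q=R=\Psi=I,\quad r=1,\quad K(0)=2W.$$
*Then (F1) and (F2) hold for every $\kappa$. The best translation-invariant one-hop gain, whose cost we call $C_N^\star$, has margin $1-\rho(X_K)=\Theta(n^{-1/2})$.*

*Moreover, there are numbers $m_\kappa=\Theta(\kappa^{-2})$ with the following properties, for each large finite $\kappa$ and all sufficiently large $\ell$.*

- *If $\eta$ is small enough, depending on $\ell$, the iterates converge to a gain $K$. As $\ell\to\infty$,*
$$1-\rho(X_K)=\frac{1+o(1)}{n\,m_\kappa},\qquad C_N(K)-C_N^\star=2m_\kappa+o(1). \tag{6}$$
- *For every $\eta>0$, either some iterate is not stabilizing, or $C_N(K(t))-C_N^\star\ge m_\kappa$ infinitely often.*

Part (b) is proved in Appendix B. For part (a), we replace coercivity by blow-up of the gradient, known in convex analysis as essential smoothness.

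**Lemma 6.** *Let $C$ be smooth with positive definite Hessian on a bounded open convex set, and suppose $\|\nabla C\|\to\infty$ at the boundary. Then $C$ has a unique minimizer $K^\star$. For each $K(0)$ there is a compact set $\mathcal C$ with the following property. If $\eta$ and $\epsilon$ are small and the gradient errors on $\mathcal C$ are at most $\epsilon$, then gradient descent stays in $\mathcal C$ and*
$$\|K(t)-K^\star\|\le c(e^{-\eta t/c}+\epsilon).$$

*Proof.* Let $\mathcal C=\{\|\nabla C\|\le\|\nabla C(K(0))\|+1\}$. Near its convex hull, $mI\preceq\nabla^2C\preceq LI$ for some $m,L>0$. Integrating the Hessian along a small step gives
$$\|\nabla C(K^+)\|\le(1-\eta m)\|\nabla C(K)\|+\eta L\epsilon .$$
So $\mathcal C$ is invariant when $L\epsilon\le m$. The case $\epsilon=0$ yields a critical point $K^\star$. The bound follows from $m\|K-K^\star\|\le\|\nabla C(K)\|$. ∎

*Proof of Theorem 2(a).* The set $\mathcal S=\{\max_\theta|X_K(\theta)|<1\}$ is bounded and convex. Up to a positive factor,
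$$C_\infty=\int\frac{|Y|^2}{s}\,d\theta,\qquad Y=\big(\sqrt{Q(\theta)},\sqrt R\,K(\theta)\big),\quad s=1-|X_K(\theta)|^2 .$$
Along any line in $\mathcal K$,
$$\Big(\frac{|Y|^2}s\Big)''=\frac2s\Big|\dot Y-\frac{\dot s}sY\Big|^2+\frac{2|Y|^2|\dot X_K|^2}{s^2}\ge2Q(\theta)|\dot X_K|^2. \tag{7}$$
The Hessian is therefore positive definite.

In the direction $K-K(0)$, the integrand has derivative
$$2|Y|^2s^{-2}\operatorname{Re}\big[\overline{X_K}(X_K-X_{K(0)})\big]+O(s^{-1}).$$
Since $\max_\theta|X_{K(0)}|<1$, this is at least $s^{-2}/c-c$. At a boundary point of $\mathcal S$, we have $0\le s\le c|\theta-\theta_0|^2$ for some $\theta_0$, so $\int s^{-2}=\infty$ when $d\le4$. By Fatou's lemma the gradient blows up at the boundary. Now apply Lemmas 2 and 6. ∎

## V. CASE STUDY: LOCALLY TREE-LIKE NETWORKS

The counterexamples above were chosen for a given $r$. We now fix one plant and let $r$ grow. Let $\mathcal G$ be the $D$-regular tree with $D\ge3$, viewed as the Cayley graph of a free product of $D$ groups of order two. Let $W$ be its adjacency matrix divided by $D$. We use the simulation model of [1], but allow it to be open-loop unstable:
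$$A=aW,\qquad B=Q=R=\Psi=I,\qquad K(0)=A,\qquad a>0,\ r\ge1.$$

**Theorem 3.** *On the tree, with $\kappa=\infty$ and small $\eta$, Algorithm 1 converges to $p_r(W)$ for a polynomial $p_r$ of degree at most $r$. Its gap to the centralized optimal cost is exponentially small in $r$. Put*
$$a_c=\sqrt{1+D^2/(D-2)^2}.$$

*(a) If $a<a_c$, then for all large $r$ the gain $p_r(W)$ gives $\|X_K\|\le2/3$ on every $D$-regular graph.*

*(b) If $a>a_c$, then for infinitely many $r$ it destabilizes every finite $D$-regular graph. For those $r$, Algorithm 1 is not scalable.*

*Proof.* See Appendix C. ∎

**Remark 2.** Every finite regular graph has the eigenvalue $1$ of $W$, but the spectrum of the tree stays away from it. The agents therefore fit their gain on the tree spectrum and extrapolate it to that eigenvalue. Above $a_c$ the extrapolation diverges.

## VI. CONCLUSIONS AND FUTURE WORKS

On periodic networks, distributed policy gradient has a size-independent stability guarantee for all plants exactly when the network is recurrent. The table summarizes the results.

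| Network | All periodic plants | Identical scalar agents |
|---|---|---|
| $\mathbb Z$, $\mathbb Z^2$ | scalable | scalable |
| $\mathbb Z^3$, $\mathbb Z^4$ | can fail | scalable |
| $\mathbb Z^d$, $d\ge5$ | can fail | can fail, with excess cost $\Theta(\kappa^{-2})$ |
| Regular tree, $D\ge3$ | can fail | can fail for arbitrarily large $r$ |

Our analysis uses expected gradients and does not treat sampling error. It also leaves open whether Theorem 1(a) extends to plants that are uniformly bounded but not periodic. Finally, the plant of Lemma 5 is finely tuned, and we do not know how common failure is in dimensions three and four.

## APPENDIX A: PROOF OF LEMMA 5

### A. A Tangential Crossing

Put $\mu=1-k$ and
$$q_\mu(s)=(2-\mu)s^4+s^3+3s^2+(1+\mu)s+1,\qquad \chi_\mu(z)=\tfrac18(z+1)^4q_\mu\Big(\frac{z-1}{z+1}\Big).$$
Since $q_\mu(1)=8$, the polynomial $\chi_\mu$ is monic. The first three Hurwitz determinants of $q_\mu$ are $1$, $1-\mu+\mu^2$ and $\mu^3$. By the Routh–Hurwitz theorem [17], $\chi_\mu$ is Schur stable for $0<\mu\le1$ and has roots outside the closed unit disk for $-1<\mu<0$.

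We have $q_0=(s^2+1)(2s^2+s+1)$. Thus $\chi_0$ has simple roots $\pm\mathrm i$ and two roots inside the disk. Let $\omega(\mu)$ be the root near $\mathrm i$, and put $\sigma=|\omega|^2$. Orlando's formula [17] reads $\mu^3=(2-\mu)^3\prod_{i<j}(s_i+s_j)$, where the $s_i$ are the roots of $q_\mu$. Only one factor vanishes at $\mu=0$. Hence, as $\mu\downarrow0$,
$$1-\sigma=\Theta(\mu^3),\qquad \operatorname{Re}(\omega'/\omega)=\sigma'/(2\sigma)=O(\mu^2). \tag{8}$$

Let $J$ be a companion matrix of $(z^2+1)^2$ with $(e_1^\top,J)$ observable, and consider
$$M=\begin{pmatrix}m&e_1^\top\\ f&J\end{pmatrix},\qquad \det(z-M)=(z-m)(z^2+1)^2-e_1^\top\operatorname{adj}(z-J)f .$$
By observability, this determinant defines an affine bijection from first columns $(m,f)$ to monic quintics. We may therefore choose $M=M_0-kbe_1^\top$ with characteristic polynomial $z\chi_\mu(z)$.

Let $\mathsf v,\mathsf w$ be analytic right and left eigenvectors for $\omega$, with $\mathsf w^\top\mathsf v=1$. Then
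$$\omega'=\mathsf w^\top b\,\mathsf v_1,\qquad \mathsf w_1\mathsf v_1=\operatorname*{Res}_{z=\omega}\frac{(z^2+1)^2}{z\chi_\mu(z)}=O(\mu^2). \tag{9}$$
For small $\mu\ge0$ we have $M^t=2\operatorname{Re}(\omega^t\mathsf v\mathsf w^\top)+O(\lambda^t)$. In particular, $\|M^t\|\le c$ for all $t$ and all $k\in[0,1]$.

### B. The Plant

Choose $\Lambda$ so that its nontrivial elements move every node by more than $2r+1$. Choose nodes $o,o'$ at distance $r+1$. Let $W_0$ be the simple random walk on a Cayley graph of $\Lambda$, and put $W=(I+W_0)/2$. Let $e$ be the identity of $\Lambda$. By Fact 1, both $[W_0^t]_{ee}$ and $p_t=[W^t]_{ee}$ are $O(t^{-3/2})$.

Each $\gamma\in\Lambda$ carries states $y\in\mathbb R^5$ and $\xi',\xi,v\in\mathbb R$, and one input $u$. Omitting noise, they obey
$$y^+=(W\otimes M_0)y+(W\otimes b)u+e_1\xi',\quad (\xi')^+=0,\quad \xi^+=\xi',\quad v^+=u+\beta\xi. \tag{10}$$
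The constant $\beta$ will be chosen last.

Place $y_1$ and $u$ at the node $\gamma o$, and the other variables at $\gamma o'$. Carry each scalar summand in (10) from its source to its target along a private chain of $L-1$ relay states. Consecutive states of a chain sit on equal or adjacent nodes, and chains leaving $u$ begin at $\gamma o$. The last link carries the coefficient, and all other links have gain one. Choose the chains $\Lambda$-invariantly, with a common length $L\ge2$.

Give unused nodes a dummy state, let no other node be actuated, and set $Q=R=\Psi=I$. This is a periodic plant. Sampled every $L$ steps, it obeys (10) with independent noises.

Let $K_k$ be the gain $u=-ky_1$. The sampled closed loop is block triangular, with diagonal blocks $W\otimes M$ and zero. Hence $K_k\in\mathcal S$ for $0\le k<1$. On every finite network, $\rho(X_{K_k})=\rho(M)^{1/L}$, because $W$ then has the eigenvalue one.

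Assign phase $0\in\mathbb Z/L$ to the variables in (10), phase $j$ to the $j$th relay of each chain, and phase $1$ to dummy states. The matrices $A,B$ raise the phase by one, and $K_k$ preserves it. So $\hat E\,\Xi$ in (2) preserves the phase. The only state of phase $0$ within $r$ hops of $\gamma o$ is its own $y_1$. Algorithm 1 therefore preserves the line $K_k$.

It remains to show that
$$\phi_\infty(k)=2\beta+O(1)\quad\text{uniformly in }k\in[0,1),\ \kappa\ge r+1\text{ and }\beta. \tag{11}$$
Any sufficiently large $\beta$ then proves the lemma.

### C. Bounding the Drift

Since $K_k\in\mathcal M^0$, we have $\hat F_t-\hat G_tK_k=\mathcal P_\kappa((H_x-H_uK_k)X_{K_k}^t)$. The stationary covariances are
$$\Xi_{\xi y_1}=I,\qquad \Xi_{\xi'y_1}=0,\qquad \Xi_{yy}=\sum_{s\ge0}W^{2s}\otimes M^s\Psi_1(M^s)^\top,$$
where $\Psi_1$ does not depend on $k$ or $\beta$. In particular, $\operatorname{Var}y_1\le c\sum_sp_{2s}<\infty$.

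Every coordinate of the impulse responses in (2) is a delayed copy of a variable in (10). First consider the finitely many copies of the initial input, including $v$ one period later. Each contributes either $0$ or $-2k\operatorname{Var}y_1$ to $\phi_\infty$. The coordinate $v$ contributes an additional $2\beta$, because $\kappa\ge r+1$.

The other coordinates fall into finitely many $\Lambda$-orbits. Each orbit contributes zero or twice a sum
$$\sum_{t\ge1}\sum_{j=1}^5(g^\top M^{t-1}b)(g^\top M^te_j)\,\big[\Pi(W^t)^\top\Pi_j(W^t)\,\Xi_{y_jy_1}\big]_{ee}, \tag{12}$$
with $g\in\{e_1,\dots,e_5,-ke_1\}$. Here $\Pi$ and $\Pi_j$ are the invariant entrywise $0/1$ masks induced by $\mathcal P_\kappa$. They do not depend on $t$. Also $\Pi_2=\dots=\Pi_5$, because $y_2,\dots,y_5$ share a node. We bound (12) uniformly over all such masks.

If $\Xi_{y_jy_1}$ is replaced by an invariant operator of bounded norm, the bracket is $O(p_{2t})$ by Cauchy–Schwarz, and the sum is bounded. This settles the case where $\mu$ is bounded away from zero. For small $\mu$, the operator $(I-\omega^2W^2)^{-1}$ is bounded because $\omega^2$ is near $-1$. Hence, in operator norm,
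$$\Xi_{y_jy_1}=\psi\operatorname{Re}(\mathsf v_j\bar{\mathsf v}_1)\,Z+O(1),\qquad Z=(I-\sigma W^2)^{-1},\quad \psi=2\mathsf w^\top\Psi_1\bar{\mathsf w}.$$

Only the term with $Z$ remains. Put $T_j(t)=[\Pi(W^t)^\top\Pi_j(W^t)Z]_{ee}$. All entries involved are nonnegative, so
$$0\le T_j(t)\le\sum_{s\ge t}p_{2s}\le ct^{-1/2}.$$

Treat the groups $\{1\}$ and $\{2,\dots,5\}$ separately, and write $T$ for the common $T_j$ of a group. Since $\mathsf w^\top\bar{\mathsf v}=0$, the sum of $\mathsf w_j\operatorname{Re}(\mathsf v_j\bar{\mathsf v}_1)$ over a group equals $\varpi\bar{\mathsf v}_1$. Here $\varpi=\mathsf w_1\mathsf v_1$ for the first group and $\varpi=\frac12-\mathsf w_1\mathsf v_1$ for the second. By (9), the coefficient of $\psi T(t)$ in (12) is
$$2|g^\top\mathsf v|^2\sigma^t\operatorname{Re}(\bar\varpi\,\omega'/\omega)+\operatorname{Re}(\zeta\omega^{2t})+O(\lambda^t), \tag{13}$$
where $\zeta$ is bounded and does not depend on $t$.

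The last term of (13) is summable. By (8) and (9), the first term contributes at most
$$c\mu^2\sum_t\sigma^tt^{-1/2}\le c\mu^2(1-\sigma)^{-1/2}=O(\mu^{1/2}).$$

For the middle term, $|1-\omega^2|\ge1$. After two summations by parts, it suffices to prove
$$|T(t)-2T(t-1)+T(t-2)|\le ct^{-3/2}. \tag{14}$$

Expand $W^t$ binomially. Then $T(t)=\mathbb E\,U(I_1,I_2)$, where $I_1,I_2$ are independent $\mathrm{Bin}(t,\frac12)$ variables and
$$U(i_1,i_2)=[\Pi(W_0^{i_1})^\top\Pi_j(W_0^{i_2})Z]_{ee}.$$
Entrywise $Z\le\sum_sW^s=2\sum_sW_0^s$, so $0\le U\le c(1+i_1)^{-1/2}$.

Put $Y_l=2(t-I_l)/t$. The densities of $\mathrm{Bin}(t-1,\frac12)$ and $\mathrm{Bin}(t-2,\frac12)$ with respect to $\mathrm{Bin}(t,\frac12)$ are $Y_l$ and $Y_l^2+O(1/t)$. The second difference in (14) is therefore
$$\mathbb E\big[\big((1-Y_1Y_2)^2+O(1/t)\big)U\big].$$
We have $\mathbb E(1-Y_1Y_2)^4=O(t^{-2})$ and $\mathbb EU^2=O(t^{-1})$. Cauchy–Schwarz gives (14), and (11) follows. ∎

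## APPENDIX B: PROOF OF THEOREM 2(b)

### A. The Infinite Lattice

Let $K_k=gW$ with $g=2-k$. Then $X_{K_k}=\alpha W$ with $\alpha=1-\varepsilon(1-k)$. Put $V_t=\mathcal P_\kappa(W^t)$ and $p_t=\tau(W^t)$. Formula (2) gives
$$\hat E=gW-\varepsilon\sum_{t\ge0}\beta_tV_t\big[(1+\varepsilon)V_{t+1}-\varepsilon gV_tW\big], \tag{15}$$
where $\beta_0=1$ and $\beta_t=\alpha^{2t}+g^2\alpha^{2t-2}$ for $t\ge1$.

The matrix $\hat E\,\Xi$ has all the lattice symmetries, and its diagonal vanishes by parity. So the line $K_k$ is preserved, with $\phi=4d\,\tau(\hat E\,\Xi W)$.

Entrywise $0\le V_t\le W^t$. On $\mathbb Z^d$, for $0\le k\le1$, this gives
$$\big|\tau(\hat E\,\Xi W)-g\,\tau(W^2\Xi)\big|\le c\varepsilon\sum_{t,s\ge0}p_{2t+2s+2},$$
with an absolute constant $c$. The double sum is finite for $d\ge5$. Also $p_2\le g\tau(W^2\Xi)\le2\sum_sp_{2s}$.

For small $\varepsilon$, we conclude that $\phi_\infty$ extends continuously to $[0,1]$ and satisfies $0<c_1\le\phi_\infty\le c_2$, uniformly in $\kappa$. Lemma 4 gives (F1) and (F2). Taking $\kappa=\infty$ shows that $-dC_\infty/dk$ lies between two positive constants.

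### B. The Finite Torus

The symbol of $W$ has modulus one only at $\theta=0$ and $\theta=(\pi,\dots,\pi)$. At distance $\delta$ from these points its modulus is at most $e^{-\delta^2/c}$. Summing over all other frequencies gives, uniformly in $\ell$,
$$[W^t]_{0j}=\frac2n\mathbf 1\{|j|_1\equiv t\bmod 2\}+O\big((1+t)^{-d/2}\big). \tag{16}$$
For fixed $t$ and $j$, the left side equals its value on $\mathbb Z^d$ once $\ell$ is large.

Let $m=2/(n(1-\alpha^2))$, the variance per agent held by the two slowest modes. By dominated convergence, $[\Xi]_{0j}$ equals its infinite-lattice value plus $m+o(1)$ for each fixed even $j$. Thus, uniformly on $[0,1)$,
$$C_N(k)=C_\infty(k)+(1+g^2)m+o(1). \tag{17}$$
The derivative of the remainder is also $o(1)$, because $\sum_tt^{1-d/2}<\infty$.

The cost $C_N$ decreases at $k=0$ and diverges as $k\to1$. Its gradient is parallel to the line, so it vanishes at some $k\in(0,1)$. By (7), this point is the best invariant one-hop gain. Differentiating (17) there forces $n(1-\alpha)^2=\Theta(1)$. This gives the margin $\Theta(n^{-1/2})$ and shows that $C_N^\star\to C_\infty(1)$.

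Now fix a finite $\kappa$. The matrix $\hat E$ has range at most $2\kappa+1$. Substituting (16) into (15), the terms containing $1/n$ add up to $O_\kappa((1+m)/n)$. So $\hat E$ converges entrywise to its infinite-lattice value, uniformly while $m$ is bounded. Since $\hat EW$ is supported on even displacements,
$$\phi_N(k)=\phi_\infty(k)-4d\,m\,e_\kappa(k)+o(1), \tag{18}$$
where $-e_\kappa$ is the row sum of (15) on $\mathbb Z^d$. If $q_t$ is the probability that the walk is within $\kappa$ hops of its start at time $t$, then
$$e_\kappa(k)=\varepsilon\sum_t\beta_tq_t\big[(1+\varepsilon)q_{t+1}-\varepsilon gq_t\big]-g .$$

We have $q_t\le\min(1,c\kappa^dt^{-d/2})$. Chebyshev's inequality gives $q_t\ge\frac12$ for $t\le\kappa^2/(2d)$. So $\sum_tq_t^2$ and $\sum_tq_tq_{t+1}$ are both $\Theta(\kappa^2)$, with constants depending only on $d$. For small $\varepsilon$ and large $\kappa$, it follows that $e_\kappa(1)$ is positive and of order $\kappa^2$. Define
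$$m_\kappa=\frac{\phi_\infty(1)}{4d\,e_\kappa(1)}=\Theta(\kappa^{-2}).$$

By (18), for large $\ell$ the function $\phi_N$ is positive at $k=0$ and negative where $m=2m_\kappa$. Consider its first zero. There $m$ stays bounded away from $0$, because $\phi_\infty\ge c_1$. This forces $k\to1$, and then (18) gives $m\to m_\kappa$. For sufficiently small $\eta$, the iterates increase to this zero. Together with (17), this proves (6).

Finally, $\{k:C_N(k)\le C_N^\star+m_\kappa\}$ is a compact interval by convexity. For large $\kappa$ and $\ell$ it excludes $0$, so it lies in $(0,1)$. On it, (17) gives $m\le m_\kappa/2+o(1)$. It therefore lies strictly to the left of the first zero, and $\phi_N$ has a positive minimum on it. No run can remain in this interval forever. ∎

## APPENDIX C: PROOF OF THEOREM 3

### A. Convergence on the Tree

For any $\kappa$, the iterates on the tree commute with all its automorphisms. They are therefore polynomials $p(W)$ of degree at most $r$.

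The spectrum of $W$ is $\mathcal I=[-w_0,w_0]$, with $w_0=2\sqrt{D-1}/D$. Its Kesten–McKay spectral measure $\nu$ has density comparable to $\sqrt{w_0^2-w^2}$ [18]. The cost is
$$C_\infty(p)=\int f_w(p(w))\,d\nu(w),\qquad f_w(k)=\frac{1+k^2}{1-(aw-k)^2}.$$
By (7), $f_w''\ge2$. If the denominator $s(w)$ vanishes at $w_1\in\mathcal I$, then $s\le c|w-w_1|$ and $\int s^{-2}d\nu=\infty$. The proof of Theorem 2(a) now applies. For fixed $r$, the iterates come within $c\lambda^\kappa$ of the unique minimizer $p_r$, and they converge to it when $\kappa=\infty$.

The scalar Riccati equation gives the centralized optimum
$$p^*(w)=\frac{a^2w^2-2+\sqrt{a^4w^4+4}}{2aw}.$$
It satisfies $|aw-p^*(w)|\le\frac12$ for real $w$. Its only singularities are the branch points $(\pm1\pm\mathrm i)/a$.

Write $\|\cdot\|_{\mathcal I}$ for the supremum norm on $\mathcal I$. Let $\epsilon_r$ be the error of the best degree-$r$ approximation of $p^*$ in this norm. From here on, constants do not depend on $r$. For large $r$,
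$$\|p_r-p^*\|_{L^2(\nu)}^2\le C_\infty(p_r)-C_\infty(p^*)\le c\epsilon_r^2 .$$
Expansion in Chebyshev polynomials of the second kind gives $\|q\|_{\mathcal I}\le cr^{3/2}\|q\|_{L^2(\nu)}$ whenever $\deg q\le r$. Hence
$$\|p_r-p^*\|_{\mathcal I}\le cr^{3/2}\epsilon_r. \tag{19}$$

Let $\varphi(w)=|w+\sqrt{w^2-w_0^2}|/w_0\ge1$. We use two results of Bernstein [14]:

- Every polynomial satisfies $|q(w)|\le\varphi(w)^{\deg q}\|q\|_{\mathcal I}$.
- If $p^*$ is analytic near the ellipse $\{\varphi\le\varphi_0\}$, then $\epsilon_r=O(\varphi_0^{-r})$.

The second result gives the exponentially small cost gap.

### B. The Threshold

The ellipse $\mathcal E=\{\varphi\le\varphi(1)\}$ has semi-axes $1$ and $(D-2)/D$. The branch points lie outside $\mathcal E$ if $a<a_c$, and in its interior if $a>a_c$. Put $\Delta_r=p_r-p_{r-1}$.

If $a<a_c$, then (19) and Bernstein's results show that $\sum_r\Delta_r$ converges uniformly on $\mathcal E$. Hence $p_r\to p^*$ uniformly on $[-1,1]$, which proves (a).

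Now let $a>a_c$. Subtracting the optimality conditions for $p_r$ and $p_{r-1}$ shows that $\Delta_r$ is orthogonal to all polynomials of degree below $r$ under the measure $\sigma_r\nu$. Here $\sigma_r(w)$ is the average of $f_w''$ between $p_{r-1}(w)$ and $p_r(w)$. By (19), $2\le\sigma_r\le c$.

So $\Delta_r$ is a multiple of the monic orthogonal polynomial $P_r$ of this measure, whose zeros lie in $\mathcal I$. This polynomial has the least $L^2$ norm among monic polynomials of degree $r$. Comparison with the Chebyshev polynomial gives $\|P_r\|_{\mathcal I}\le cr^{3/2}(w_0/2)^r$. The function
$$\log(cr^{3/2})+r\log(w_0\varphi/2)-\log|P_r|$$
is therefore nonnegative and harmonic off $\mathcal I$, including at infinity, where it equals $\log(cr^{3/2})$. By Harnack's inequality, its value at $w=1$ is $O(\log r)$. Thus, for large $r$,
$$\|\Delta_r\|_{\mathcal I}\le r^c\varphi(1)^{-r}|\Delta_r(1)|.$$

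If $p_r(1)$ were bounded, $\sum_r\Delta_r$ would converge locally uniformly in the interior of $\mathcal E$. Then $a^4w^4+4$ would have an analytic square root near a simple zero, which is impossible. So $|a-p_r(1)|>1$ for infinitely many $r$. On every finite $D$-regular graph, $a-p_r(1)$ is the closed-loop eigenvalue of the constant vector.

Fix such an $r$, a large $\kappa$ and a small $\eta$. Some iterate $p^{(T)}$ on the tree satisfies $|a-p^{(T)}(1)|>1$. If Algorithm 1 were scalable, Lemma 2 and induction would show that its first $T$ iterates on $\mathcal G/N$ converge to those on the tree as $\ell\to\infty$. The constant vector is an eigenvector of every invariant closed loop, so $K(T)$ would be destabilizing on large networks. This contradicts scalability. ∎
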